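\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Exact Width at Which Deep Complex Polynomial Networks\\ Have No Spurious Local Minima}
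\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu showed that a complex network with one hidden layer of $k\ge d$ quadratic neurons has no spurious local minima on any dataset in dimension $d$. We find the corresponding width for every degree and depth. With $L$ hidden layers of width $k$, activation $z^r$ and $D=r^L$, all local minima are global for all datasets and all differentiable convex losses if and only if $k\ge\binom{d+D-2}{D-1}$. With biases, the same holds for every polynomial activation of degree $r$, with $d+1$ in place of $d$. For the squared loss alone, this width is optimal when $D=2$, and optimal up to a factor $1+O(d^{-\lfloor D/2\rfloor})$ for every fixed $D$. For non-polynomial activations such as tanh and sigmoid, no width independent of the number of samples suffices.
\end{abstract}

\section{Introduction}

A local minimum of the training loss is called spurious if it is not a global minimum. Over the real numbers, such points occur for most nonlinear activations, and widening the network does not in general remove them \cite{YSJ19,DLS22}. Complex weights behave differently. Liu \cite{Liu21} showed that the squared loss of a complex network with one quadratic hidden layer has no spurious local minima, provided that the output weights are nonzero and the width $k$ is at least the input dimension $d$. The dataset in that theorem is arbitrary, and the width does not depend on the number $n$ of samples. Liu conjectured that the result extends to deeper networks and to other analytic activations.

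We determine how far a guarantee of this kind extends. Consider $L$ hidden layers of width $k$ with activation $z^r$, and let $D=r^L$ be the degree of the output.
\begin{center}
\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.5mm]
\centering
\textit{The complex network has no spurious local minima, for every dataset and every differentiable convex loss, exactly when $k\ge\binom{d+D-2}{D-1}$.}
\end{tcolorbox}
\end{center}
For $L=1$ and $r=2$ the condition reads $k\ge d$. Our results go beyond that case in the following ways.
\begin{itemize}
\item The depth, the degree and the loss are arbitrary, and no weight is required to be nonzero. When biases are trained, the activation can be any nonlinear polynomial.
\item The width is exact. Every smaller width admits a spurious local minimum, even if all hidden layers after the first are made arbitrarily wide. For fixed $D$, the squared loss alone already requires width $(1+o(1))\,d^{D-1}/(D-1)!$ as $d\to\infty$.
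\item The restriction to polynomials is necessary. Complex tanh and sigmoid networks of any depth and any width $k$ have spurious local minima on a dataset of at most $k+3\lceil\sqrt k\rceil$ points in the plane.
\end{itemize}
Thus, if the width must be independent of $n$ as in Liu's theorem, the conjecture is true for deeper polynomial networks and false for tanh and sigmoid. We also give real networks of every degree and depth, and every width $k\ge2$, with a spurious local minimum that becomes a saddle point over $\C$.

The proof of sufficiency does not use the Hessian, which can vanish at non-optimal critical points when $D>2$. We add multiples of one polynomial $q$ to the pre-activations of a layer, so that the output changes by a multiple of $q$. At a local minimum, a dimension count then gives a curve of weights along which the output does not change at all. The nearby points of this curve are local minima too, and this carries the optimality conditions from the output down to the input, one layer at a time.

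\subsection{Related Work}

Linear networks have no spurious local minima for the squared loss, in the shallow complex case \cite{BL12} and in the deep real case \cite{Kaw16}. Laurent and von Brecht \cite{LB18} treated all differentiable convex losses for real linear networks without a bottleneck. We use the same class of losses.

For real polynomial networks, the results for arbitrary data either modify the problem or prove a different property. Soltanolkotabi et al.\ \cite{SJL19} consider shallow quadratic networks whose output weights are fixed, with at least $d$ of each sign. Kazemipour et al.\ \cite{KLD20} obtain a benign landscape for deep quadratic networks after adding an orthogonality penalty. Venturi et al.\ \cite{VBB19} exclude spurious valleys for shallow networks with activation $z^D$ at width $\binom{d+D-1}{D}$, which exceeds our width by the factor $(d+D-1)/D$. This does not exclude spurious local minima, which persist in wide real polynomial networks \cite{KLD20,ABKPT25} and in over-parameterized real tensor decomposition \cite{WWLMG20}.

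The closest work is \cite{Liu21}, which also points to the minimum modulus principle as the reason to expect more general results. Earlier, Andoni et al.\ \cite{APVZ14} used random complex perturbations to decrease the loss when learning polynomials, and Nitta \cite{Nit13} studied the critical points that a complex network inherits from a smaller one. Wu et al.\ \cite{WZJZ21} excluded spurious local minima for a shallow model with complex weights and linearly independent inputs, which limits $n$ by the input dimension. We know of no published width threshold for the local minima of complex networks of degree $D>2$ on arbitrary data.

Several ingredients of our proofs have precedents. Moving a local minimum without changing the network function is used in \cite{LK17,LB18}, and openness of the parameterization is used in \cite{NR22}. The rescaling in Lemma~\ref{lem_weights} is a degeneration of the kind used in polyhedral homotopies \cite{HS95}. The number $\binom{d+D-2}{D-1}$ is also the upper bound of Bia\l ynicki-Birula and Schinzel \cite{BBS08} on the Waring rank of a form, that is, on the width needed to represent it by a shallow network. That bound is not sharp in general \cite{Jel14}, and we do not use it.

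\section{Preliminaries}
\label{sec_pre}

We collect here the notation and the standard facts needed in the proofs.

\subsection{Notations}

For $z\in\C$, we write $\cR(z)$ for the real part and $z^*$ for the conjugate. We set $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ on $\C^n$ is Euclidean, and every other finite-dimensional space carries an arbitrary fixed norm. Activations act entrywise. Local minima are not required to be strict.

\subsection{Complex functions}

We use two classical facts; see, for example, \cite{Chi89}.
\begin{enumerate}[label=(F\arabic*)]
\item A nonconstant holomorphic function on a disc maps open sets to open sets.
\item If fewer than $k$ polynomials on $\C^k$ vanish at $0$, then they all vanish along some nonconstant holomorphic curve $\zeta\mapsto\bt(\zeta)$, defined on a disc about $0$, with $\bt(0)=0$.
\end{enumerate}
Fact (F2) holds because every component of the common zero set has positive dimension. That set therefore contains an algebraic curve through $0$, and each branch of such a curve has a holomorphic parameterization.

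\subsection{Wirtinger derivatives}

Let $\ell$ be a real-valued function on a finite-dimensional complex vector space, differentiable in the real sense at $f$. There is a unique complex-linear functional $\rho$ such that
\begin{equation}\label{eq_diff}
\ell(f+g)=\ell(f)+\cR(\rho(g))+o(\|g\|).
\end{equation}
We call $\rho$ the \emph{differential} of $\ell$ at $f$. It is twice the Wirtinger derivative. If $\ell$ is convex, then $\ell(f+g)\ge\ell(f)+\cR(\rho(g))$ for all $g$, so $\rho=0$ implies that $f$ is a global minimum.

\section{Main Results}

We work with the following networks and losses.

\begin{definition}
\label{def_net}
A network with $L\ge1$ hidden layers of widths $k_1,\dots,k_L\ge1$ and activation $\psi$ maps $\bx\in\C^d$ to $f_\theta(\bx)=\bv^T\ba_L$, where
\[
\ba_0=\bx,\qquad \bh_l=\bW_l\ba_{l-1}+\bb_l,\qquad \ba_l=\psi(\bh_l)\in\C^{k_l}\qquad(l\in[L]).
\]
The vector $\theta$ collects the trainable parameters, all of which are complex. Given inputs $\bx_1,\dots,\bx_n\in\C^d$, the training loss is
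\[
\cL(\theta)=\Phi\big(f_\theta(\bx_1),\dots,f_\theta(\bx_n)\big),
\]
where $\Phi:\C^n\to\R$ is convex and differentiable in the real sense. For labels $y_i\in\C$ and $p>1$, the \emph{$p$-th power loss} is $\Phi(\bz)=\frac1{2n}\sum_i|z_i-y_i|^p$. The \emph{squared loss} is the case $p=2$.
\end{definition}

\begin{definition}
\label{def_poly}
Let $r\ge2$ and $D=r^L$. A \emph{polynomial network} is one of the following.
\begin{itemize}
\item \emph{Monomial model.} Here $\psi(z)=z^r$ and all $\bb_l$ are fixed at $0$. We set $m=d$, and $\cP_e$ is the space of homogeneous polynomials of degree $e$ in $\bx$.
\item \emph{Biased model.} Here $\psi$ is any polynomial of degree $r$ and the $\bb_l$ are trained. We set $m=d+1$, and $\cP_e$ is the space of polynomials of degree at most $e$ in $\bx$.
\end{itemize}
In both models $f_\theta\in\cP_D$, and we write
\[
N_e=\dim\cP_e=\binom{m+e-1}{e}.
\]
\end{definition}

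Our first theorem gives sufficient widths, which do not increase from the input to the output.

\begin{theorem}
\label{thm_main}
Consider a polynomial network with
\[
k_l\ge N_{D-r^{l-1}}\qquad\text{for all } l\in[L].
\]
For every $n$, all inputs and every differentiable convex $\Phi$, each local minimum $\theta$ of $\cL$ is global. Moreover, $f_\theta$ minimizes the loss over the whole space $\cP_D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

The requirement on the first layer is $k_1\ge N_{D-1}$. The next theorem shows that it cannot be lowered.

\begin{theorem}
\label{thm_lower}
Consider a polynomial network with $m\ge2$, $k_1=k$ and $k_l\ge k$ for all $l$.
\begin{enumerate}[label=(\alph*)]
\item If $k<N_{D-1}$, then for each $p$ with $1<p<D/(D-1)$ there is a dataset on which the $p$-th power loss has a spurious local minimum.
\item If $k\le N_{D-1}-N_{\lceil D/2\rceil-1}$, then there is a dataset on which the squared loss has a spurious local minimum.
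\end{enumerate}
When $k_L=k$, all output weights at these local minima are nonzero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

Since $N_e$ is nondecreasing in $e$, the two theorems give the exact threshold.

\begin{corollary}
\label{cor_exact}
A polynomial network with $m\ge2$ and all hidden widths equal to $k$ has no spurious local minima, for every dataset and every differentiable convex loss, if and only if
\[
k\ge\binom{m+r^L-2}{r^L-1}.
\]
\end{corollary}

For the squared loss alone, the two theorems leave $N_{\lceil D/2\rceil-1}-1$ values of $k$ undecided. There are none when $D=2$, so the condition $k\ge d$ of \cite{Liu21} is sharp. For fixed $D\ge3$ the undecided values form a fraction $O(d^{-\lfloor D/2\rfloor})$ of $N_{D-1}$, and we do not locate the squared-loss threshold among them. The first cases of the monomial model are as follows.
\begin{center}
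\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccll}
\hline
$r$ & $L$ & No spurious local minima & Spurious local minima, squared loss\\
\hline
$2$ & $1$ & $k_1\ge d$ & $k_1\le d-1$\\
$3$ & $1$ & $k_1\ge\binom{d+1}{2}$ & $k_1\le\binom{d+1}{2}-d$\\
$2$ & $2$ & $k_1\ge\binom{d+2}{3}$, $k_2\ge\binom{d+1}{2}$ & $k_1\le\binom{d+2}{3}-d$, $k_2\ge k_1$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
We do not rely on the theorem of \cite{Liu21}, and our proof covers a case that the argument there omits. For rank-deficient $\bW$, that argument needs a vector $\ba$ with $\bW^T\operatorname{diag}(\bv)\ba=0$ and $\ba^T\operatorname{diag}(\bv)\ba\ne0$. No such vector exists when $\bv=(1,1)^T$ and $\bW$ has rows $(1,0)$ and $(\mathrm i,0)$, even after rescaling the neurons.
\end{remark}

Finally, there is no analogue of Theorem~\ref{thm_main} for non-polynomial activations. When $\psi$ has poles, the loss is defined on the open set of parameters for which no pre-activation equals a pole at any training input.

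\begin{theorem}
\label{thm_nonpoly}
Let $\psi$ be meromorphic on $\C$ and not a polynomial. Suppose either that the biases are trained, or that they are fixed at $0$ and $\psi$ is holomorphic at $0$ with $\psi'(0)\ne0$. Let $d\ge2$, $L\ge1$, $k_1=k$ and $k_l\ge k$ for all $l$. Then there is a dataset with at most $k+3\lceil\sqrt k\rceil$ samples, whose inputs are distinct integer points in a coordinate plane, on which the squared loss has a spurious local minimum.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_nonpoly}.
\end{proof}

Theorem~\ref{thm_nonpoly} applies to tanh and sigmoid, with or without biases.

\section{Real Local Minima Become Saddle Points at Every Depth}
\label{sec_example}

Theorem~\ref{thm_main} fails over $\R$ however wide the network is. We show this on the dataset of Yun et al.\ \cite{YSJ19},
\[
\bx_1=(1,0)^T,\quad \bx_2=(0,1)^T,\quad \bx_3=(\tfrac12,\tfrac12)^T,\qquad \by=(0,0,1)^T.
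\]
Take the monomial model with the squared loss, any $r\ge2$ and $L\ge1$, and all widths equal to $k\ge2$. Define $\bar\theta$ by setting every entry of $\bW_1$ to $1$, every entry of $\bW_2,\dots,\bW_L$ to $1/k$, and every entry of $\bv$ to $1/(3k)$. All three outputs equal $1/3$, so $\cL(\bar\theta)=1/9$. For $L=1$ and $r=k=2$, this is the point examined in \cite{YSJ19,Liu21}.

\begin{lemma}
\label{lem_real}
If the weights are restricted to be real, then $\bar\theta$ is a spurious local minimum.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_example}.
\end{proof}

\begin{lemma}
\label{lem_complex}
If the weights are complex, then $\bar\theta$ is a critical point at which the Hessian has a negative eigenvalue.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_example}.
\end{proof}

The difference comes from convexity. All real weights near $\bar\theta$ are positive, so they give convex functions on the positive quadrant. Lowering the loss requires the output at the midpoint $\bx_3$ to exceed the average of the other two outputs, which a convex function cannot achieve. An imaginary perturbation bends the function the other way. Adding $\mathrm i\varepsilon(1,-1)$ to the first row of $\bW_1$ and subtracting it from the second gives parameters $\theta_\varepsilon$ with
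\begin{equation}\label{eq_descent}
\cL(\theta_\varepsilon)=\frac19-\frac{2D(r-1)}{27k}\,\varepsilon^2+O(\varepsilon^4),\qquad\varepsilon\in\R.
\end{equation}

\newpage
\appendix

\section{Supporting Lemmas}

The first lemma is the dimension count behind Theorem~\ref{thm_main}.

\begin{lemma}
\label{lem_flat}
Let $\ell:\cP_D\to\R$ have differential $\rho$ at $f^0$. Let $V\subseteq\cP_D$ be a complex subspace with $\dim V\le k$ on which $\rho$ is not identically zero. Let $G:\C^k\to V$ be a polynomial map with $G(0)=0$. If $0$ is a local minimum of $\bt\mapsto\ell(f^0+G(\bt))$, then there are arbitrarily small $\bt\ne0$ with $G(\bt)=0$.
\end{lemma}

\begin{proof}
Choose $g\in V$ with $\rho(g)=1$. The polynomial map $G-\rho(G)g$ takes values in $V\cap\ker\rho$, which has dimension less than $k$. By (F2), it vanishes along a nonconstant holomorphic curve $\bt(\zeta)$ with $\bt(0)=0$. Thus $G(\bt(\zeta))=\kappa(\zeta)g$ for a holomorphic function $\kappa$ with $\kappa(0)=0$.

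Suppose that $\kappa$ is not identically zero. By (F1), in every neighborhood of $0$ it takes the value $-\varepsilon$ for all sufficiently small $\varepsilon>0$. By \eqref{eq_diff},
\[
\ell(f^0-\varepsilon g)=\ell(f^0)-\varepsilon+o(\varepsilon),
\]
which contradicts local minimality. Hence $G(\bt(\zeta))=0$ for all $\zeta$. A nonconstant holomorphic curve through $0$ takes arbitrarily small nonzero values, so the lemma follows.
\end{proof}

\begin{lemma}
\label{lem_poly}
The following hold in both models of Definition~\ref{def_poly}.
\begin{enumerate}[label=(\roman*)]
\item Let $\chi$ be a univariate polynomial of degree $e\ge1$, homogeneous in the monomial model. Then the polynomials $\chi(\xi)$ with $\xi\in\cP_1$ span $\cP_e$.
\item Let $P$ be a polynomial on $\C^k$ of degree at most $E$, homogeneous of degree $E$ in the monomial model. If $\bh\in\cP_e^k$, $q\in\cP_e$ and $\bt\in\C^k$, then
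\[
P(\bh+q\bt)-P(\bh)\in q\,\cP_{(E-1)e}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that a linear functional on $\cP_e$ vanishes on every $\chi(\xi)$. Taking the coefficient of $\tau^e$ in $\chi(\tau\xi)$, we see that it vanishes on every $\xi^e$. Expanding $\xi^e$ as a polynomial in the coefficients of $\xi$, we see that it vanishes on every monomial in $\cP_e$.

(ii) For fixed $\bt$ we can write $P(\bz+u\bt)-P(\bz)=u\,Q(\bz,u)$, where $Q$ has degree at most $E-1$. In the monomial model, $Q$ is homogeneous of degree $E-1$. Now substitute $\bz=\bh$ and $u=q$.
\end{proof}

The remaining two lemmas are used to construct spurious local minima. One chooses the output weights and the other chooses the labels.

\begin{lemma}
\label{lem_weights}
Partition $[k]$ into sets $J_1,\dots,J_M$, some of which may be empty. For each $e\in[M]$, let $g_{e,1},\dots,g_{e,k}$ be vectors in a finite-dimensional complex vector space, such that those with $j\in J_e$ are linearly independent. Then there are $v_1,\dots,v_k>0$ for which the system
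\[
\sum_{j=1}^k v_jt_j^e\,g_{e,j}=0\qquad(e\in[M])
\]
has no solution $\bt\in\C^k$ other than $0$.
\end{lemma}

\begin{proof}
Define $\mu_j$ by $j\in J_{\mu_j}$. For $\varepsilon>0$, put $v_j=\varepsilon^{\mu_j^2}$ and substitute $t_j=\varepsilon^{-2\mu_j}\tau_j$. After multiplication by $\varepsilon^{e^2}$, equation $e$ becomes
\[
\sum_{j=1}^k\varepsilon^{(\mu_j-e)^2}\tau_j^e\,g_{e,j}=0.
\]
Suppose that nonzero solutions exist for a sequence $\varepsilon\to0$. The equations are homogeneous, so we may take these solutions on the unit sphere and pass to a convergent subsequence. The limit is a unit vector satisfying $\sum_{j\in J_e}\tau_j^eg_{e,j}=0$ for every $e$. Linear independence forces every $\tau_j$ to be zero, a contradiction. Hence every sufficiently small $\varepsilon$ works.
\end{proof}

\begin{lemma}
\label{lem_labels}
Fix inputs $\bx_1,\dots,\bx_n$, parameters $\theta^0$ and a linear functional $\lambda$ on $\C^n$. Put $F(\theta)=(f_\theta(\bx_i))_{i\in[n]}$ and $\Delta(\theta)=F(\theta)-F(\theta^0)$.
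\begin{enumerate}[label=(\roman*)]
\item Let $p>1$. Suppose that for each $\varepsilon>0$ we have $|\lambda(\Delta)|\le\varepsilon\|\Delta\|^p$ in some neighborhood of $\theta^0$, and that $\lambda(\Delta(\theta^1))\ne0$ for some $\theta^1$. Then $\theta^0$ is a spurious local minimum of the $p$-th power loss on a dataset that uses each $\bx_i$ twice. If $p=2$, it suffices to use each $\bx_i$ once.
\item Suppose that $|\lambda(\Delta)|\le C\|\Delta\|^2$ near $\theta^0$ for some $C>0$, and that the image of $\Delta$ contains a line $\C\bz$ with $\lambda(\bz)\ne0$. Then $\theta^0$ is a spurious local minimum of the squared loss for suitable labels on $\bx_1,\dots,\bx_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda(\bz)=\sum_i\lambda_iz_i$. After rescaling $\lambda$, we may assume that $\lambda(\Delta(\theta^1))=1$ in (i). After rescaling $\bz$, we may assume that $\lambda(\bz)=1$ in (ii).

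For the squared loss, take $y_i=F_i(\theta^0)+R\lambda_i^*$ with $R>0$. Then
\[
2n\big(\cL(\theta)-\cL(\theta^0)\big)=\|\Delta\|^2-2R\,\cR(\lambda(\Delta)).
\]
In (i) with $p=2$, the right side is nonnegative near $\theta^0$ for each fixed $R$, and it is negative at $\theta^1$ when $R$ is large. In (ii), take $R=1/(2C)$. The right side is then nonnegative near $\theta^0$. Where $\Delta=\tau\bz$ with small $\tau>0$, it equals $\tau^2\|\bz\|^2-2R\tau<0$.

It remains to prove (i) for general $p$. Choose $\beta_i\in\C$ with $p|\beta_i|^{p-2}\beta_i^*=\lambda_i$, taking $\beta_i=0$ if $\lambda_i=0$. The convex function $\varphi(\bz)=\sum_i|z_i-\beta_i|^p$ has differential $-\lambda$ at $0$. Give the two copies of $\bx_i$ the labels $F_i(\theta^0)$ and $F_i(\theta^0)+R\beta_i$. Then
\begin{align*}
4n\big(\cL(\theta)-\cL(\theta^0)\big)
&=\sum_i|\Delta_i|^p+R^p\big(\varphi(\Delta/R)-\varphi(0)\big)\\
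&\ge\sum_i|\Delta_i|^p-R^{p-1}\cR(\lambda(\Delta)).
\end{align*}
For each fixed $R$, the second line is nonnegative near $\theta^0$. At $\theta^1$, the first line equals $\sum_i|\Delta_i(\theta^1)|^p-R^{p-1}(1+o(1))$ as $R\to\infty$, so it is negative for large $R$.
\end{proof}

\section{Proof of Theorem \ref{thm_main}}
\label{app_main}

\paragraph{Step 1: Local minima with the same network function.}
Define $\ell(f)=\Phi(f(\bx_1),\dots,f(\bx_n))$ for $f\in\cP_D$. This function is convex and differentiable, and $\cL(\theta)=\ell(f_\theta)$. Let $\theta^0$ be a local minimum of $\cL$, let $f^0=f_{\theta^0}$, and let $\rho$ be the differential of $\ell$ at $f^0$. It suffices to prove that $\rho=0$.

Let $\cS$ be the set of all local minima $\theta$ of $\cL$ with $f_\theta=f^0$. Each $\theta\in\cS$ minimizes $\cL$ on some open neighborhood, and so does every point of that neighborhood with the same loss. Hence
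\begin{equation}\label{eq_open}
\text{if $\theta\in\cS$, $f_{\theta'}=f^0$ and $\theta'$ is close enough to $\theta$, then $\theta'\in\cS$.}
\end{equation}

For given $\theta$, we regard the entries $h_{l,j}$ of $\bh_l$ and $a_{l,j}$ of $\ba_l$ as polynomials in $\bx$. Let $U_l(\theta)\subseteq\cP_{r^{l-1}}$ be the span of the entries of $\ba_{l-1}$, together with the constant $1$ in the biased model. This is the space of pre-activations available to a neuron in layer $l$. In particular, $h_{l,j}\in U_l(\theta)$ and $U_1(\theta)=\cP_1$.

Let $\Psi_l$ be the composition of $L-l+1$ copies of $\psi$, which has degree $D/r^{l-1}$. Define the polynomial function
\[
\gamma_l:\cP_{r^{l-1}}\to\C,\qquad\gamma_l(h)=\rho(\Psi_l(h)).
\]
It does not depend on the choice of $\theta\in\cS$. We prove the following two statements by downward induction on $l$.
\begin{itemize}[leftmargin=3.2em]
\item[$(\mathrm A_l)$] For every $\theta\in\cS$ and every $j\in[k_l]$, we have $\gamma_l(h_{l,j})=0$.
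\item[$(\mathrm B_l)$] For every $\theta\in\cS$, the function $\gamma_l$ vanishes on all of $U_l(\theta)$.
\end{itemize}

\paragraph{Step 2: Proving $(\mathrm A_L)$.}
Let $\theta\in\cS$. Adding $\tau\in\C$ to $v_j$ changes the loss by $\cR(\tau\rho(a_{L,j}))+o(|\tau|)$. This is nonnegative for all small $\tau$, so $\gamma_L(h_{L,j})=\rho(a_{L,j})=0$.

\paragraph{Step 3: $(\mathrm A_l)$ implies $(\mathrm B_l)$.}
Let $\theta\in\cS$, and suppose that $\gamma_l$ does not vanish identically on $U=U_l(\theta)$. Since $h_{l,j}\in U$, each function $q\mapsto\gamma_l(h_{l,j}+q)$ is a nonzero polynomial on $U$. So is their product. We can therefore fix $q\in U$ with
\begin{equation}\label{eq_q}
\gamma_l(h_{l,j}+q)\ne0\qquad\text{for all }j\in[k_l].
\end{equation}

Write $q=\mathbf c^T\ba_{l-1}+c_0$, with $c_0=0$ in the monomial model. For $\bt\in\C^{k_l}$, let $\theta(\bt)$ be obtained from $\theta$ by replacing $\bW_l$ with $\bW_l+\bt\mathbf c^T$ and $\bb_l$ with $\bb_l+c_0\bt$. The pre-activations of layer $l$ become $\bh_l+q\bt$. The remaining layers compute a fixed polynomial of these pre-activations. Its degree is at most $D/r^{l-1}$, and it is homogeneous of that degree in the monomial model. Lemma~\ref{lem_poly}(ii) gives
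\[
G(\bt):=f_{\theta(\bt)}-f^0\in V:=q\,\cP_{D-r^{l-1}}\subseteq\cP_D,
\qquad \dim V\le N_{D-r^{l-1}}\le k_l.
\]
The same lemma shows that $\Psi_l(h_{l,1}+q)-\Psi_l(h_{l,1})\in V$. By \eqref{eq_q} and $(\mathrm A_l)$, the value of $\rho$ on this element is nonzero.

Lemma~\ref{lem_flat} now gives arbitrarily small $\bt\ne0$ with $f_{\theta(\bt)}=f^0$. By \eqref{eq_open}, $\theta(\bt)\in\cS$ when such a $\bt$ is small enough. Applying $(\mathrm A_l)$ at $\theta(\bt)$, we obtain
\[
\gamma_l(h_{l,j}+t_jq)=0\qquad\text{for all }j\in[k_l].
\]
However, each univariate polynomial $\tau\mapsto\gamma_l(h_{l,j}+\tau q)$ is nonzero by \eqref{eq_q}. None of these finitely many polynomials has a nonzero root in a sufficiently small disc about $0$. This forces $\bt=0$, a contradiction.

\paragraph{Step 4: Reaching the input layer.}
For $l\ge2$ and $\theta\in\cS$, we have $a_{l-1,j}\in U_l(\theta)$ and $\gamma_{l-1}(h_{l-1,j})=\gamma_l(a_{l-1,j})$. Thus $(\mathrm B_l)$ implies $(\mathrm A_{l-1})$. Together with Steps 2 and 3, this yields $(\mathrm B_1)$, which says that $\rho(\Psi_1(\xi))=0$ for all $\xi\in\cP_1$. These polynomials span $\cP_D$ by Lemma~\ref{lem_poly}(i). Hence $\rho=0$, and $f^0$ minimizes $\ell$ on $\cP_D$. Every network function lies in $\cP_D$, so $\theta^0$ is a global minimum. \qed

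\section{Proof of Theorem \ref{thm_lower}}
\label{app_lower}

Write $\bx=(\bu,s)$, where $s$ is the last coordinate. Write $\theta=(\eta,\bt)$, where $\bt\in\C^k$ is the last column of $\bW_1$ and $\eta$ contains all other parameters. We construct a point $\theta^0=(\eta^0,0)$ at which the network ignores $s$. The labels will reward a term $s^D$, but nearby networks can produce this term only together with much larger terms of lower degree in $s$.

\paragraph{Step 1: Expanding in the last coordinate.}
Let $\cP'_e$ consist of the elements of $\cP_e$ that do not involve $s$. For $e\ge1$ we have $\cP_e=\cP'_e\oplus s\cP_{e-1}$. Hence $\dim\cP'_e=N_e-N_{e-1}$, which is positive because $m\ge2$. The network depends on $s$ and $\bt$ only through $s\bt$, so
\begin{equation}\label{eq_expand}
f_\theta(\bu,s)=\sum_{e=0}^D s^e\,c_e(\eta,\bt),\qquad c_e(\eta,\bt)\in\cP'_{D-e},
\end{equation}
where $c_e$ is polynomial in $(\eta,\bt)$ and homogeneous of degree $e$ in $\bt$.

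\paragraph{Step 2: Choosing the weights.}
Suppose that an integer $M$ satisfies
\begin{equation}\label{eq_capacity}
1\le M\le D-1,\qquad k\le N_{D-1}-N_{D-M-1}=\sum_{e=1}^M\dim\cP'_{D-e}.
\end{equation}
Partition $[k]$ into $J_1,\dots,J_M$ with $|J_e|\le\dim\cP'_{D-e}$.

We take $\eta^0$ to consist of $k$ parallel chains of neurons. For $l\ge2$, let $\bb_l=0$, and let $\bW_l$ have the $k\times k$ identity matrix in its upper left corner and zeros elsewhere. Let $v_j=0$ for $j>k$. Choose the first layer so that $h_{1,j}=\xi_j+t_js$, with $\xi_j\in\cP'_1$. If $\Psi$ is the composition of $L$ copies of $\psi$, then
\[
f_{(\eta^0,\bt)}=\sum_{j=1}^kv_j\Psi(\xi_j+t_js),\qquad
c_e(\eta^0,\bt)=\frac1{e!}\sum_{j=1}^kv_jt_j^e\,\Psi^{(e)}(\xi_j).
\]
By Lemma~\ref{lem_poly}(i) in the variables $\bu$, the polynomials $\Psi^{(e)}(\xi)$ with $\xi\in\cP'_1$ span $\cP'_{D-e}$. We can therefore choose the $\xi_j$ so that
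\begin{equation}\label{eq_indep}
\text{for each $e\in[M]$, the polynomials $\Psi^{(e)}(\xi_j)$, $j\in J_e$, are linearly independent.}
\end{equation}
Now choose $v_1,\dots,v_k>0$ by Lemma~\ref{lem_weights}. Then $\sum_{e=1}^M\|c_e(\eta^0,\bt)\|$ is positive on the sphere $\|\bt\|=1$. By compactness, it stays above some $\delta>0$ on that sphere when $\eta^0$ is replaced by any sufficiently close $\eta$. Homogeneity gives
\begin{equation}\label{eq_rigid}
\sum_{e=1}^M\|c_e(\eta,\bt)\|\ge\delta\|\bt\|^M
\qquad\text{for $\eta$ near $\eta^0$ and $\|\bt\|\le1$.}
\end{equation}
This estimate allows every parameter to vary, including the weights that are zero at $\eta^0$.

\paragraph{Step 3: Choosing the inputs.}
The point evaluations span the dual space of $\cP_D$. We can thus choose $N_D$ inputs for which evaluation is an isomorphism $\cP_D\to\C^{N_D}$. Under this isomorphism, let $\lambda$ be the functional that takes the coefficient of $s^D$, and define $\Delta$ as in Lemma~\ref{lem_labels}. Since $f_{\theta^0}$ does not involve $s$, \eqref{eq_expand} and \eqref{eq_rigid} give constants $\delta',C>0$ such that, near $\theta^0$,
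\begin{equation}\label{eq_two}
\|\Delta\|\ge\delta'\|\bt\|^M,\qquad|\lambda(\Delta)|\le C\|\bt\|^D.
\end{equation}
At $\theta^1=(\eta^0,(1,0,\dots,0)^T)$, the value $\lambda(\Delta)$ is $v_1$ times the leading coefficient of $\Psi$, which is nonzero. If $pM<D$, then \eqref{eq_two} gives $|\lambda(\Delta)|\le C(\delta')^{-p}\|\bt\|^{D-pM}\|\Delta\|^p$, so Lemma~\ref{lem_labels}(i) applies.

Take $M=D-1$. Since $N_0=1$, condition \eqref{eq_capacity} says that $k<N_{D-1}$, and (a) follows. For odd $D$, take $M=(D-1)/2$ and $p=2$. Then $D-M-1=\lceil D/2\rceil-1$, and (b) follows.

\paragraph{Step 4: The squared loss for even $D\ge4$.}
If $k=1$, apply Step 3 with $M=1$ and $p=2$. If $k\ge2$, take $M=D/2$, so that \eqref{eq_capacity} is the hypothesis of (b). Since $M\ge2$, we can choose the partition with $1\in J_1$ and $2\in J_2$.

We can also arrange \eqref{eq_indep} with $\xi_1=\xi_2$. Indeed, no set $J_e$ contains both $1$ and $2$. Each of the $M$ independence conditions therefore holds on a nonempty Zariski open subset of the vector space of tuples with $\xi_1=\xi_2$, and these subsets have a common point.

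By \eqref{eq_two}, $|\lambda(\Delta)|\le C(\delta')^{-2}\|\Delta\|^2$ near $\theta^0$. At $\theta^0$ the first two chains compute the same function. Give the first chain the output weight $v_1+v_2$, and use the second to compute $\tau\Psi(s)$. This realizes $f_{\theta^0}+\tau\Psi(s)$ for every $\tau\in\C$. Since $\lambda(\Psi(s))\ne0$, Lemma~\ref{lem_labels}(ii) applies.

\paragraph{Step 5: The squared loss for $D=2$.}
Here $L=1$ and $k\le m-1$, and we give a direct example. Write $\psi(z)=\alpha(z-z_0)^2+\kappa$ with $\alpha\ne0$. Let $\tilde\bx=\bx$ in the monomial model and $\tilde\bx=(1,\bx)$ in the biased model. After absorbing $z_0$ into the biases,
\[
f_\theta=\sum_{j=1}^kv_j\big(\alpha(\tilde\bW\tilde\bx)_j^2+\kappa\big),\qquad\tilde\bW\in\C^{k\times m},
\]
and $\bt$ is the last column of $\tilde\bW$. Let $\theta^0$ have $\tilde\bW=[\,\mathbf I_k\ \ 0\,]$ and $v_j=1/\alpha$ for all $j$.

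Take as inputs the $3^d$ points whose coordinates are cube roots of unity, and label them by $f_{\theta^0}+\frac32s^2$. The monomials of degree at most two are orthonormal for the uniform measure on these points. Hence $2\cL(\theta)$ is the sum of the squared moduli of the coefficients of $f_\theta-f_{\theta^0}-\frac32s^2$.

As $\theta\to\theta^0$, the coefficients of $\tilde x_1s,\dots,\tilde x_ks$ in $f_\theta$ form the vector $2\bt+o(\|\bt\|)$. The coefficient of $s^2$ is $\alpha\sum_jv_jt_j^2$, whose modulus is at most $(1+o(1))\|\bt\|^2$. Therefore, near $\theta^0$,
\[
2\cL(\theta)\ge(4-o(1))\|\bt\|^2+\frac94-(3+o(1))\|\bt\|^2\ge\frac94=2\cL(\theta^0).
\]
Replacing the first row of $\tilde\bW$ at $\theta^0$ by $(0,\dots,0,\sqrt{3/2})$ leaves the residual $-\tilde x_1^2$, for which $2\cL=1$. So the local minimum $\theta^0$ is spurious.

In all cases $v_1,\dots,v_k$ are nonzero at $\theta^0$, which proves the last assertion of the theorem. \qed

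\section{Proof of Theorem \ref{thm_nonpoly}}
\label{app_nonpoly}

We adapt Appendix~\ref{app_lower}, replacing the coefficient of $s^D$ by a finite difference.

\paragraph{Step 1: A non-polynomial chain.}
Choose $\beta$ such that $\psi$ is holomorphic at $\beta$ and $\psi'(\beta)\ne0$, with $\beta=0$ if the biases are fixed. Define
\[
\chi_1(z)=\psi(\beta+z),\qquad\chi_{l+1}(z)=\psi(\beta+\alpha_l\chi_l(z)).
\]
We choose the $\alpha_l$ so that every $\chi_l$ is holomorphic near $0$ and has infinitely many nonzero Taylor coefficients there. This holds for $\chi_1$ because $\psi$ is not a polynomial.

Suppose that it holds for $\chi_l$, and let $e\ge1$ be an index at which $\chi_l$ has a nonzero coefficient. The coefficient of $z^e$ in $\chi_{l+1}$ is a holomorphic function of $\alpha_l$ on a disc about $0$ that does not depend on $e$. Its derivative at $0$ is $\psi'(\beta)$ times the coefficient of $z^e$ in $\chi_l$, so it has at most countably many zeros. Any small $\alpha_l$ outside a countable set therefore works for all these $e$ at once.

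Put $\Psi=\chi_L$. Fix a disc about $0$ such that, for $z$ in this disc, none of the pre-activations in the chain is a pole. All arguments of $\Psi$ below lie in this disc.

\paragraph{Step 2: Choosing the inputs and weights.}
Let $M=\lceil\sqrt k\rceil$, $A=\lceil k/M\rceil\le M$ and $E=2M+1$. Write $(u,s)$ for the input $(u,0,\dots,0,s)$. We use the integer points
\[
\{(u,s):1\le u\le A,\ 0\le s\le M\}\ \cup\ \{(1,s):M<s\le E\}.
\]
Since $AM\le k+M-1$, their number is $AM+A+M+1\le k+3M$.

For every $e$, the vectors $(\Psi^{(e)}(wu))_{u\in[A]}$ with small $w$ span $\C^A$. To see this, suppose that $\sum_u\kappa_u\Psi^{(e)}(wu)=0$ for all small $w$. Comparing Taylor coefficients gives $\sum_u\kappa_uu^\nu=0$ for infinitely many $\nu$. If some $\kappa_u$ were nonzero, the term with the largest such $u$ would dominate as $\nu\to\infty$. So all $\kappa_u$ vanish.

Partition $[k]$ into $J_1,\dots,J_M$ with $|J_e|\le A$. Choose small $w_1,\dots,w_k$ such that the vectors $g_{e,j}=(\Psi^{(e)}(w_ju))_{u\in[A]}$ satisfy the hypothesis of Lemma~\ref{lem_weights}, and take $v_1,\dots,v_k$ from that lemma. As before, write $\theta=(\eta,\bt)$, with $\bt$ the last column of $\bW_1$. Using $k$ parallel copies of the chain, choose $\eta^0$ so that
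\[
f_{(\eta^0,\bt)}(u,s)=\sum_{j=1}^kv_j\Psi(w_ju+t_js).
\]
Every unused neuron has bias $\beta$ and zero incoming and outgoing weights. Let $\theta^0=(\eta^0,0)$.

\paragraph{Step 3: The two estimates.}
For each $u\in[A]$, the output is a holomorphic function of $(\eta,s\bt)$ near $(\eta^0,0)$. For $\theta$ near $\theta^0$ and $0\le s\le E$, we can therefore write
\[
(f_\theta(u,s))_{u\in[A]}=\sum_{e\ge0}s^ec_e(\eta,\bt),
\]
where $c_e\in\C^A$ is holomorphic in $\eta$ and a homogeneous polynomial of degree $e$ in $\bt$. For fixed $e_0$, the sum over $e\ge e_0$ is $O(\|\bt\|^{e_0})$, uniformly for $\eta$ near $\eta^0$. Since $c_e(\eta^0,\bt)=\frac1{e!}\sum_jv_jt_j^eg_{e,j}$, the compactness argument for \eqref{eq_rigid} applies unchanged.

Define $\Delta$ as in Lemma~\ref{lem_labels}. The function $f_{\theta^0}$ does not depend on $s$. Inverting the Vandermonde matrix of the nodes $s=0,\dots,M$ gives, for some constant $C$,
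\[
\delta\|\bt\|^M\le\sum_{e=1}^M\|c_e(\eta,\bt)\|\le C\|\Delta\|+C\|\bt\|^{M+1}.
\]
Hence $\|\Delta\|\ge\delta'\|\bt\|^M$ near $\theta^0$ for some $\delta'>0$.

Let $\lambda$ be the finite difference of order $E$ along the line $u=1$,
\[
\lambda(f)=\sum_{s=0}^E(-1)^{E-s}\binom Es f(1,s).
\]
The number $\lambda(s^\nu)$ counts the surjections from a set of size $\nu$ onto a set of size $E$. It is zero for $\nu<E$ and positive for $\nu\ge E$. Thus, near $\theta^0$,
\[
|\lambda(\Delta)|=O(\|\bt\|^{2M+1})=O(\|\bt\|\,\|\Delta\|^2).
\]

\paragraph{Step 4: Choosing the labels.}
A single chain realizes $\Psi(\tau s)$ for small $\tau$. If $\Psi(z)=\sum_\nu\sigma_\nu z^\nu$, then
\[
\lambda(\Psi(\tau s))=\sum_{\nu\ge E}\sigma_\nu\lambda(s^\nu)\tau^\nu.
\]
Infinitely many $\sigma_\nu$ are nonzero, so this is nonzero for some small $\tau$. Since $\lambda(f_{\theta^0})=0$, we obtain parameters $\theta^1$ with $\lambda(\Delta(\theta^1))\ne0$. Lemma~\ref{lem_labels}(i) with $p=2$ now provides labels for which $\theta^0$ is a spurious local minimum. \qed

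\section{Proofs of Lemmas \ref{lem_real} and \ref{lem_complex}}
\label{app_example}

\begin{proof}[Proof of Lemma~\ref{lem_real}]
All real weights near $\bar\theta$ are positive. The function $z^r$ is nonnegative, increasing and convex on $[0,\infty)$. By induction on the layers, $f_\theta$ is then convex on $[0,\infty)^2$. The outputs $z_i=f_\theta(\bx_i)$ therefore satisfy $z_1+z_2-2z_3\ge0$. With $\bar\bz=(\frac13,\frac13,\frac13)^T$,
\begin{equation}\label{eq_real}
6\big(\cL(\theta)-\cL(\bar\theta)\big)=\|\bz-\bar\bz\|^2+\frac23(z_1+z_2-2z_3).
\end{equation}
This is nonnegative near $\bar\theta$, so $\bar\theta$ is a local minimum.

Write $\bx=(u,s)$. Two parallel chains realize $\frac13(u+s)^D-\tau u^D$ for any real $\tau$. For this function, the right side of \eqref{eq_real} equals
\[
\tau^2(1+4^{-D})-\frac23\tau(1-2^{1-D}),
\]
which is negative for small $\tau>0$. Hence $\bar\theta$ is not a global minimum.
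\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_complex}]
By Lemma~\ref{lem_real}, the derivatives of $\cL$ at $\bar\theta$ in all real directions vanish. The data are real, so conjugating all parameters preserves the loss, and the derivatives in all imaginary directions vanish too. Thus $\bar\theta$ is a critical point.

Only $\bW_1$ changes along the line $\theta_\varepsilon$, so on this line
\[
f_{\theta_\varepsilon}(\bx)=\frac13\Big(\frac1k\sum_{j=1}^k(\bW_1\bx)_j^r\Big)^{D/r}.
\]
The output at $\bx_3$ stays equal to $1/3$. The outputs at $\bx_1$ and $\bx_2$ both equal the real number
\[
z_\varepsilon=\frac13\Big(\frac{k-2+(1+\mathrm i\varepsilon)^r+(1-\mathrm i\varepsilon)^r}{k}\Big)^{D/r}
=\frac13\Big(1-\frac{D(r-1)}{k}\varepsilon^2\Big)+O(\varepsilon^4).
\]
Substituting into $\cL(\theta_\varepsilon)=\frac16\big(2z_\varepsilon^2+\frac49\big)$ gives \eqref{eq_descent}. The second derivative of the loss along this line is negative, so the Hessian has a negative eigenvalue.
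\end{proof}

\end{document}
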